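# Variance estimation after repeated matching: two matches per period prevent weight collapse in long Markov panels

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment varies over time, matching must be repeated in every period, and the reuse of controls compounds. This paper develops inference for repeated matching when the number of periods $H$ grows with the number of units $n$. We assume a $k$-dimensional continuous state with bounded transition densities, and controls available throughout the state space in every period.

We prove three results. First, with two or more nearest neighbors per match, the effective sample size remains of order $n$ after any number of periods. Under two-sided overlap, the loss instead grows linearly with one neighbor, for up to $n$ periods, and exponentially under inverse probability weighting. Second, suppose that the dynamics are Markov, forget their starting state geometrically, and are $\beta$-smooth in that state, with bounded outcomes and nondegenerate noise. If $H=o(n^{2\beta/k-1})$, then matching with local polynomial balance is asymptotically normal around the target, with variance of the efficient order $H/n$. A variance estimator built from the imputed outcomes is then ratio consistent. No model or smoothness is needed for the dependence of treatment on the current state. Third, this horizon is sharp: when $H/n^{2\beta/k-1}\to\infty$, no estimator attains the rate $\sqrt{H/n}$ uniformly under the same assumptions.

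## 1 Introduction

The precision of a matching estimator depends on how heavily it reuses controls. Abadie and Imbens (2006) made this dependence explicit for nearest neighbor matching. Meng, Smith and Miratrix (2025) express it through the effective sample size (ESS) of the weighted controls, and study a variance estimator for general matching weights. They name longitudinal designs as a direction for future work.

In a longitudinal design, reuse feeds on itself. Suppose we want the mean outcome had nobody been treated in any of $H$ periods. A unit treated in the first period is replaced by similar controls. Some of those controls are treated later and must be replaced in turn, and they hand on all the weight they have collected. The final weights are therefore a product of $H$ dependent random matrices. Multiplying one-period bounds gives a variance bound that is exponential in $H$. Inverse probability weighting really does have exponential variance, a fact known as the curse of horizon (Liu et al., 2018).

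Estimators that chain local averages are not new. Ormoneit and Sen (2002) chain kernel averages. Fonteneau et al. (2010) bound the bias and variance of trajectories assembled from nearest transitions without reuse, and Giegrich, Oomen and Reisinger (2023) prove consistency of nearest neighbor resampling. A recent preprint on matching for dynamic regimes (arXiv:2612.16068) includes a normal limit under randomization within strata.

The strongest guarantees concern other estimators. Kallus and Uehara (2020) derive the efficiency bound in the Markov model. They attain it at a fixed horizon, under rate conditions on estimated value functions and density ratios. Yin and Wang (2020) treat finite state spaces. Wang, Qi and Wong (2024) give error bounds for sieve regression that are polynomial in the horizon, without the forgetting condition used below. We know of no earlier result that gives the growth of reuse under repeated matching, a valid standard error for it at growing horizons, or the longest horizon at which the efficient rate is attainable.

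The paper makes three contributions.

- **The growth of control reuse.** For $M$-nearest neighbor matching with bounded transition densities and overlap, $E[n/\mathrm{ESS}]$ after $s$ periods is at most a constant times $1+M^{-1}+\dots+M^{-s}$. Under two-sided overlap, the linear growth at $M=1$ is real (Theorem 1). For smooth, geometrically forgetting Markov dynamics, boundedness at $M\ge2$ survives the negative weights needed to remove bias (Theorem 2).

- **Inference at growing horizons.** For such dynamics, with nondegenerate noise and $H=o(n^{2\beta/k-1})$, we prove a central limit theorem and ratio consistency of a variance estimator (Theorems 3 and 4). Both hold at $M=2$, where neither the weights nor the imputed outcomes average out their noise. With slowly growing $M$ and a continuity condition, the variance reaches the efficiency bound.

- **A sharp limit on the horizon.** Beyond $n^{2\beta/k-1}$ periods, no estimator attains the efficient rate uniformly over the model (Theorem 5). Matching with $M=2$ attains it up to that point, with no logarithmic loss.

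## 2 Problem Setup

### 2.1 Model

We observe $n$ independent copies of a trajectory $(X_s,Z_s,Y_s)_{s=1}^H$. Here $X_s\in[0,1]^k$ is the state, $Z_s$ the treatment, and $Y_s$ the outcome that follows. A regime prescribes treatment $a_s(x)$ at state $x$.

Put $D_s=1\{Z_s=a_s(X_s)\}$. We call $\mathcal C_s=\{j:D_{js}=1\}$ the *controls* of period $s$. For the regime "never treat" they are the currently untreated units. Outcomes of other units are never used, and we set them to zero.

Write $\xi_s=(X_s,D_s)$. Densities of $\xi_s$ are taken with respect to Lebesgue measure times counting measure. The *history* at period $s$ is the unit's record up to and including $(X_s,Z_s)$. We add a period $0$ with a constant state, $D_0=1$ and $Y_0=0$.

**Assumption 1 (Markov dynamics).** Given the history at period $s$, and on the event $D_s=1$, the law of $(Y_s,\xi_{s+1})$ depends only on $X_s$.

Under this law at $X_s=x$, let $f_s(x)$ be the mean of $Y_s$ and $\kappa_s(\xi\mid x)$ the density of $\xi_{s+1}$. Both may change arbitrarily with $s$.

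**Assumption 2 (Bounded densities and overlap).** Given any history at period $s-1$, $\xi_s$ has a density at most $C_0$. The marginal density $p_s(x)$ of $\xi_s$ at $(x,1)$ is at least $c_0>0$.

The upper bound is a standard condition in batch reinforcement learning (Munos, 2003). It excludes continuous covariates that are constant over time.

**Assumption 3 (Smoothness in the starting state).** We have $|Y_s|\le C_0$. The functions $f_s$ and $\kappa_s(\xi\mid\cdot)$, for every $\xi$, have $\beta$-Hölder norm at most $C_0$, where $\beta>0$.

No smoothness in $\xi$ is assumed. The propensity score may therefore be a discontinuous function of the current state.

**Assumption 4 (Forgetting).** Run the chain with kernels $\kappa_s,\kappa_{s+1},\dots$ from any two states at period $s$. For $t>s$, the two densities of $\xi_t$ differ in $L^1$ by at most $C_0\lambda^{t-s}$, where $0<\lambda<1$.

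Assumption 4 is no restriction when $H$ is bounded.

### 2.2 Estimand and the Estimator

Define the value functions by $g_{H+1}=0$ and
$$
g_s(x)=E[Y_s+g_{s+1}(X_{s+1})\mid X_s=x,D_s=1].
$$
The estimand is $\theta=g_0=E[g_1(X_1)]$. Under consistency, positivity and sequential ignorability, this is the mean cumulative outcome under the regime (Robins, 1986).

Fix integers $M\ge1$ and $\ell\ge0$. For unit $i$ in period $s$, call $a\in\mathbb R^n$ *feasible at radius $r$* if it is supported on the controls $j\in\mathcal C_s$ with $\|X_{js}-X_{is}\|\le r$, and
$$
\sum_j a_j\,\pi(X_{js})=\pi(X_{is})\ \text{ for all polynomials }\pi\text{ of degree}\le\ell,
\qquad \sum_j a_j^2\le\frac1M. \tag{1}
$$
Let $r_{is}$ be the smallest radius that admits a feasible vector. Let the row $A_s(i,\cdot)$ be the feasible vector of least norm at that radius. If no radius works, set $r_{is}=\infty$ and match $i$ to itself. Controls are matched too, and count among their own neighbors.

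The second constraint in (1) says that each matched set has an effective size of at least $M$. For $\ell=0$ the rule is ordinary $M$-nearest neighbor matching. For $\ell\ge1$ it is a local, signed form of stable balancing weights (Zubizarreta, 2015). It is close to the one-period polynomial matching of Holzmann and Meister (2024), also studied by Viel (2026).

Start from $w_0=(1,\dots,1)$ and put
$$
w_s(j)=\sum_i w_{s-1}(i)A_s(i,j),\qquad
\hat\theta=\frac1n\sum_{s=1}^H\sum_j w_s(j)Y_{js}.
$$
The weights sum to $n$ in every period, so their effective sample size is $\mathrm{ESS}_s=n^2/\sum_jw_s(j)^2$.

**Conventions.** The distribution, $H$ and $M$ may vary with $n$, while $k,\ell,\beta,c_0,C_0,\lambda$ are fixed. All limits are therefore uniform over the model. We take $M\le\log n$ throughout, and $\ell\ge\lceil\beta\rceil-1$ whenever Assumption 3 is used. Positive constants $c,C$ depend only on the fixed quantities and may change between appearances.

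## 3 The Inference Problem

Define the noise and the matching discrepancy by
$$
\epsilon_{js}=D_{js}\{Y_{js}+g_{s+1}(X_{j,s+1})-g_s(X_{js})\},\qquad
b_s(i)=\sum_jA_s(i,j)g_s(X_{js})-g_s(X_{is}).
$$
When all radii are finite, telescoping gives $\hat\theta-\theta=B_n+E_n+P_n$, where
$$
B_n=\frac1n\sum_{s=1}^H w_{s-1}\cdot b_s,\qquad
E_n=\frac1n\sum_{s=1}^H w_s\cdot\epsilon_s,\qquad
P_n=\frac1n\sum_j\epsilon_{j0}.
$$
These are the analogues of the bias, noise and population terms of Meng, Smith and Miratrix (2025).

With one period, one can condition on the weights and treat $E_n$ as a sum of independent variables. That fails here, because $X_{j,s+1}$ enters both the noise of period $s$ and all later weights. We begin by controlling the weights.

### 3.1 Control Reuse and the Effective Sample Size

**Theorem 1 (Reuse under nearest neighbor matching).** Let $\ell=0$ and let Assumption 2 hold.

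(i) For every $s\le H$, with no restriction on $H$,
$$
E[n/\mathrm{ESS}_s]\le C\,(1+M^{-1}+\dots+M^{-s}).
$$

(ii) Let $M=1$. Suppose that in every period the probability of $D_s=1$, given $X_s$ and the earlier record, lies in $[\eta,1-\eta]$ for some $\eta>0$. Then, for a constant $c_\eta>0$ that also depends on $\eta$,
$$
E[n/\mathrm{ESS}_s]\ge c_\eta\min(s,n).
$$

*Proof:* See Appendix B.

To see the mechanism, let two walkers follow the matches independently. Then $1/\mathrm{ESS}_s$ is the probability that they occupy the same unit. Separate walkers meet with probability $O(1/n)$ per period, and walkers that have met stay together with probability $1/M$. With one match every meeting is permanent. With two it is brief. Sparse interaction plays a related stabilizing role in particle filters (Whiteley, Lee and Heine, 2016; Sen, 2022).

Under the overlap condition of part (ii), the inverse probability weight has second moment at least $(1-\eta)^{-s}$. Weighting, one match and two matches thus inflate the squared weights exponentially, linearly and by a bounded factor, respectively.

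For $\ell\ge1$ some weights can be negative. Their absolute sum is then no longer conserved and could grow geometrically. The next result excludes this.

**Theorem 2 (Reuse under balanced matching).** Let Assumptions 1–4 hold and $M\ge2$. For all large $n$ there is an event $\mathcal E$ of probability at least $1-He^{-c\log^2n}$ such that
$$
\max_{s\le H}E\big[(n/\mathrm{ESS}_s)^2\,1_{\mathcal E}\big]\le C.
$$

*Proof:* See Appendix C.

### 3.2 The Bias Term

**Proposition 1 (Bias rate).** Let Assumptions 1–4 hold, let $M\ge2$, and let $H$ grow at most polynomially in $n$. Then $B_n=O_p\{H(M/n)^{\beta/k}\}$.

*Proof:* See Appendix D.

### 3.3 The Central Limit Theorem

Write $\sigma_s^2(x)=\operatorname{Var}(\epsilon_{js}\mid X_{js}=x,D_{js}=1)$. In particular, $\sigma_0^2=\operatorname{Var}g_1(X_1)$.

**Assumption 5 (Nondegenerate noise).** For $1\le s\le H$ and all $x$, $\sigma_s^2(x)\ge c_0$.

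Let $\mu_s$ be the density of $X_s$ under the chain with kernels $\kappa_0,\kappa_1,\dots$. In our notation, the efficiency bound of Kallus and Uehara (2020) for the Markov model is
$$
V_n^*=\frac1n\Big\{\sigma_0^2+\sum_{s=1}^H\int\frac{\mu_s^2\,\sigma_s^2}{p_s}\,dx\Big\}.
$$

**Theorem 3 (Central Limit Theorem).** Let Assumptions 1–5 hold, let $M\ge2$, and let $H$ grow at most polynomially in $n$.

(i) There are nonrandom $V_n$, with $cH/n\le V_n\le CH/n$ for large $n$, such that
$$
(\hat\theta-B_n-\theta)/\sqrt{V_n}\xrightarrow{d}N(0,1).
$$

(ii) The term $B_n$ can be omitted if
$$
H\,M^{2\beta/k}=o(n^{2\beta/k-1}). \tag{2}
$$

(iii) If $M\to\infty$ and the functions $p_s,\mu_s,\sigma_s^2$ share a fixed modulus of continuity, then $V_n/V_n^*\to1$.

*Proof:* See Appendix D.

For example, with a scalar state and Lipschitz dynamics, plain two-neighbor matching needs no bias correction as long as $H=o(n)$.

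## 4 The Standard Error Estimator

The noise $\epsilon_{js}$ involves the unknown value functions, and matching with fixed $M$ does not estimate them consistently. The following estimator does not need them.

### 4.1 Proposed Variance Estimator

Impute each unit's remaining outcomes by the backward recursion
$$
U_{jH}=Y_{jH},\qquad U_{js}=Y_{js}+\sum_lA_{s+1}(j,l)\,U_{l,s+1}.
$$
Then $\hat\theta=n^{-1}\sum_jU_{j0}$.

For $j\in\mathcal C_s$ and $s\ge1$, let $j'$ and $j''$ be the two nearest other controls. For $s=0$, take $j'=j+1$ and $j''=j+2$ modulo $n$. Put
$$
S_{js}=(U_{js}-U_{j's})(U_{js}-U_{j''s}),
$$
or zero if there are fewer than three controls. This product is a known device for estimating residual variance (Liitiäinen, Corona and Lendasse, 2010).

The reuse newly created in period $s$ is measured by
$$
c_{j0}=1,\qquad c_{js}=w_s(j)^2-\sum_iw_{s-1}(i)^2A_s(i,j)^2 .
$$
The estimator is
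$$
\hat V=\frac1{n^2}\sum_{s=0}^H\sum_{j\in\mathcal C_s}c_{js}S_{js}.
$$

**Theorem 4 (Consistency of the Variance Estimator).** Under the conditions of Theorem 3(i), suppose that $\beta>k/2$ or $\ell=0$. Then $\hat V/V_n\xrightarrow{p}1$.

**Corollary 1 (Confidence intervals).** Under Assumptions 1–5, $M\ge2$ and (2), the interval $\hat\theta\pm z_{1-\alpha/2}|\hat V|^{1/2}$ has limiting coverage $1-\alpha$.

The same holds for the difference between two regimes that both satisfy these conditions and disagree at every period and state, such as "always treat" and "never treat". For the difference, add the terms with $s\ge1$ from both variance estimators. Then add one $s=0$ term, computed from the differences of the two imputations $U_{j0}$.

*Proofs:* See Appendix E.

### 4.2 Comparison with the Meng, Smith and Miratrix Estimator

Their estimator adds two parts. One is the sample variance of the imputed effects. The other is a pooled residual variance multiplied by the reuse count $\sum_j\{(\sum_tw_{jt})^2-\sum_tw_{jt}^2\}$, suitably normalized. For $H=1$, $\hat V$ has the same two parts. It uses local residual variances, so the noise may be heteroskedastic.

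With several periods, $S_{js}$ is biased upward for $\sigma_s^2$, because it includes the noise of all later imputations. The coefficient $c_{js}$ omits the squared weight inherited from earlier periods. These two effects cancel, by identity (E.1) below. The argument is similar in spirit to genealogical variance estimation for particle filters (Chan and Lai, 2013; Lee and Whiteley, 2018).

## 5 Extending the Horizon Limit to Other Estimators

For fixed $M$, condition (2) reads $H=o(n^{2\beta/k-1})$. The exponent cannot be improved by any method.

**Theorem 5 (Lower bound).** Let $\mathcal P$ be the set of laws satisfying Assumptions 1–5, with $C_0\ge2$ and $c_0\le1/4$. Suppose that $\Lambda=H/n^{2\beta/k-1}\ge1$. Then every estimator $\tilde\theta$ satisfies
$$
\sup_{P\in\mathcal P}P\Big(|\tilde\theta-\theta|\ge c\,\Lambda^{k/(2k+4\beta)}\sqrt{H/n}\Big)\ge\frac13 .
$$

*Proof:* See Appendix F.

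Together with Proposition 1 and Theorem 3, this shows that the rate $\sqrt{H/n}$ is uniformly attainable over $\mathcal P$ if and only if $H=O(n^{2\beta/k-1})$. Matching with $M=2$ attains it whenever any estimator does.

The proof repeats, in every period, a mixture construction of the kind used by Robins et al. (2009). It relies on rough propensity scores, so it does not rule out longer horizons when those scores are known or smooth.

## 6 Conclusion

Under bounded transition densities and overlap, spreading each match over two controls keeps the effective sample size proportional to $n$ at every horizon. For smooth, geometrically forgetting Markov dynamics, locally balanced matches also give valid confidence intervals when $H=o(n^{2\beta/k-1})$. No estimator keeps the efficient rate uniformly beyond that order.

The results do not cover deterministic state components, or long horizons over which the pool of controls dies out. The constants depend on $k$, and we have not studied finite-sample coverage.

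# Appendix

## A Lemmas for One Period of Matching

This section uses only Assumption 2. Throughout the proofs $n$ is large, and
$$
h=(M/n)^{1/k},\qquad L=\log^2n,\qquad \bar r=(L/n)^{1/k},\qquad m_p(w)=n^{-1}\sum_i|w_i|^p .
$$
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a function of $\xi$.

Let $\mathcal F_s$ be generated by the histories of all units at period $s$. Given $\mathcal F_{s-1}$, the points $\xi_{is}$ are independent, with densities $\nu_{is}\le C_0$.

**Lemma A.1 (Matching radius).** Match a fixed point $x$ within a configuration consisting of $n-2$ independent draws of $\xi_s$ and any further points. Its radius $r$ satisfies
$$
P(r>\rho)\le Ce^{-cn\rho^k}\qquad\text{for }Ch\le\rho\le\sqrt k.
$$
Hence $P(r>uh)\le Ce^{-cu^k}$ whenever $0\le uh\le\sqrt k$.

*Proof.* A polynomial of degree at most $\ell$ with supremum norm one on the unit cube has $\int\pi^2\ge c$ and gradient at most $C$. So there is an integer $J=J(k,\ell)$ with the following property. If a cube is cut into $J^k$ equal subcubes and one point $z$ is taken from each, then $\sum_z\pi(z)^2\ge\sup\pi^2$, the supremum being over the cube.

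The part of $[0,1]^k$ within distance $\rho$ of $x$ contains a cube of side $\rho/\sqrt k$ that contains $x$. If each of its subcubes holds $M$ controls, then $\sum_j\pi(X_j)^2\ge M\pi(x)^2$ for all $\pi$. By least squares duality, the balance equations then have a solution of squared norm
$$
\sup_\pi\frac{\pi(x)^2}{\sum_j\pi(X_j)^2}\le\frac1M .
$$
Each subcube count dominates a binomial variable with mean at least $cn\rho^k\ge2M$. Chernoff's bound finishes the proof. ∎

Let $\mathcal B_s$ be the event that, for every $i$, we have $r_{is}\le\bar r$ and the ball of radius $\bar r$ around $X_{is}$ holds at most $CL$ units and at least three controls. Lemma A.1 and Chernoff's bound give $P(\mathcal B_s^c)\le e^{-cL}$.

On $\mathcal B_s$, each row and each column of $A_s$ has at most $CL$ nonzero entries, all of absolute value at most one. Suppose that $\ell\ge\lceil\beta\rceil-1$ and that $u$ has bounded $\beta$-Hölder norm up to an additive constant. Applying (1) to the Taylor polynomial of $u$ gives, on $\mathcal B_s$,
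$$
\Big|\sum_jA_s(i,j)u(X_{js})-u(X_{is})\Big|\le Cr_{is}^\beta\sum_j|A_s(i,j)|\le CL\bar r^\beta. \tag{A.1}
$$

Now fix $s$ and omit it where convenient. Truncate the rows by setting $\tilde A_{ij}=A_s(i,j)1\{r_{is}\le\bar r\}$. Row $i$ of $\tilde A$ depends only on the points within $\bar r$ of $X_i$.

For a nonrandom function $\varphi$ with $|\varphi|\le1$, define
$$
G_{ii'}=\sum_j\tilde A_{ij}\tilde A_{i'j}\varphi(X_j),\qquad
\gamma_s^\varphi(\xi)=E[G_{11}\mid\xi_{1s}=\xi],
$$
$$
Q_s^\varphi(\nu,\nu')=n\iint E[G_{12}\mid\xi_{1s}=\xi,\ \xi_{2s}=\xi']\,\nu(\xi)\nu'(\xi')\,d\xi\,d\xi'.
$$
These are linear in $\varphi$, and we extend them to bounded $\varphi$ by scaling.

By (1), $|G_{ii'}|\le1/M$. Also $G_{ii'}=0$ unless $\|X_i-X_{i'}\|\le r_i+r_{i'}\le2\bar r$. Since $n/M=h^{-k}$, Lemma A.1 bounds the kernel of $Q_s^\varphi$ by
$$
Ch^{-k}\exp(-c\|x-x'\|^k/h^k). \tag{A.2}
$$
Schur's test now gives the second of the two bounds
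$$
|\gamma_s^\varphi|\le1/M,\qquad |Q_s^\varphi(\nu,\nu')|\le C\|\nu\|_2\|\nu'\|_2. \tag{A.3}
$$

**Lemma A.2 (One step).** There is an event $\mathcal A_s(\varphi)\in\mathcal F_{s-1}$, of probability at least $1-e^{-cL}$, with the following properties. For any $\mathcal F_{s-1}$-measurable $w\in\mathbb R^n$, put
$$
\tilde w=\tilde A^\top w,\qquad F=\frac1n\sum_j\tilde w_j^2\varphi(X_j),\qquad \hat\nu=\frac1n\sum_iw_i\nu_{is}.
$$

(a) On $\mathcal A_s(\varphi)$,
$$
\Big|E[F\mid\mathcal F_{s-1}]-\frac1n\sum_iw_i^2\!\int\!\gamma_s^\varphi\nu_{is}-Q_s^\varphi(\hat\nu,\hat\nu)\Big|\le CL^3n^{-1/2}m_2(w).
$$

(b) On $\mathcal A_s(\varphi)$, $\;E[F\mid\mathcal F_{s-1}]\le m_2(w)/M+Cm_1(w)^2$.

(c) $\operatorname{Var}(F\mid\mathcal F_{s-1})\le CL^4m_4(w)/n$.

(d) $E[m_4(\tilde w)\mid\mathcal F_{s-1}]\le m_4(w)/M^2+CL^3m_2(w)\,m_4(w)^{1/2}$.

*Proof.* We have $F=n^{-1}\sum_{i,i'}w_iw_{i'}G_{ii'}$.

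*Parts (a) and (b).* View $E[G_{ii'}\mid\mathcal F_{s-1}]$ as a function of the $n$ independent histories. For distinct $i,i',l$, deleting unit $l$ changes $G_{ii'}$ only if both $X_{i'}$ and $X_l$ lie within $3\bar r$ of $X_i$. Under any histories this has probability at most $C(L/n)^2$. Changing the history of $l$ therefore changes the function by at most $C(L/n)^2$. For $i=i'$ the corresponding bound is $CL/n$.

Averaging over all histories except those of $i$ and $i'$ makes the other points independent draws from the marginal law. McDiarmid's inequality and a union bound give an event $\mathcal A_s(\varphi)$, of the stated probability, on which for all $i\ne i'$,
$$
\Big|E[G_{ii}\mid\mathcal F_{s-1}]-\int\gamma_s^\varphi\nu_{is}\Big|\le\frac{L^2}{n^{1/2}},\qquad
\Big|E[G_{ii'}\mid\mathcal F_{s-1}]-\frac{Q_s^\varphi(\nu_{is},\nu_{i's})}n\Big|\le\frac{L^3}{n^{3/2}}.
$$
This event does not depend on $w$.

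Sum these bounds and use $m_1^2\le m_2$. Restoring the diagonal terms of $Q_s^\varphi(\hat\nu,\hat\nu)$ costs at most $Cm_2/n$, which proves (a). For (b), use $G_{ii}\le1/M$ and $|E[G_{ii'}\mid\mathcal F_{s-1}]|\le C/n$.

*Part (c).* Deleting unit $l$ changes $F$ by at most $2n^{-1}(\sum_{i:\|X_i-X_l\|\le3\bar r}|w_i|)^2$. Let $N_i$ count the units within $6\bar r$ of $X_i$. The Efron–Stein and Hölder inequalities bound the conditional variance by
$$
4n^{-2}\sum_iw_i^4\,E[N_i^4\mid\mathcal F_{s-1}]\le CL^4m_4(w)/n .
$$

*Part (d).* Expand $\sum_j(\sum_i\tilde A_{ij}w_i)^4$. Terms with four equal indices contribute at most $M^{-2}\sum_iw_i^4$.

For a quadruple with $d\ge2$ distinct indices, $|\sum_j\prod_{a=1}^4\tilde A_{i_aj}|\le1$. This sum is nonzero with conditional probability at most $(CL/n)^{d-1}$. After division by $n$, these terms contribute at most
$$
CL^3(m_1m_3+m_2^2+m_1^2m_2+m_1^4)\le CL^3m_2m_4^{1/2}.\qquad∎
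$$

## B Proof of Theorem 1

The weights are nonnegative, so $m_1(w_s)=1$ and $1\le n/\mathrm{ESS}_s=m_2(w_s)\le n$. In particular, both claims are trivial for bounded $n$.

*Part (i).* On $\mathcal B_s$ we have $A_s=\tilde A$. Lemma A.2(b) with $\varphi=1$ gives
$$
Em_2(w_s)\le M^{-1}Em_2(w_{s-1})+C+2ne^{-cL}.
$$
Iterate from $m_2(w_0)=1$.

*Part (ii).* Write $w=w_{s-1}$. For $M=1$,
$$
m_2(w_s)=m_2(w)+\frac1n\sum_{i\ne i'}w_iw_{i'}\,1\{i\text{ and }i'\text{ have the same match}\}.
$$
Partition the state space into equal cubes $I$ of volume $v\asymp1/n$. Choose $nv$ so small that, given $\mathcal F_{s-1}$, the expected number of units within one cube diameter of any cube is at most $1/2$.

Units $i$ and $i'$ have the same match if they lie in one cube, $i'$ is a control, $i$ is not, and no other unit is that close to the cube. The conditional probability of this is at least $\frac12\eta^2\sum_I\nu_{is}(I)\nu_{i's}(I)$, where $\nu_{is}(I)$ is the conditional probability that $X_{is}\in I$.

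By Cauchy–Schwarz, $\sum_I(n^{-1}\sum_iw_i\nu_{is}(I))^2\ge v$. Also $\sum_I\nu_{is}(I)^2\le2C_0v$. Hence
$$
Em_2(w_s)-Em_2(w_{s-1})\ge\tfrac12\eta^2nv\,\{1-2C_0Em_2(w_{s-1})/n\}.
$$
The sequence $Em_2(w_s)$ is nondecreasing. It gains at least $\eta^2nv/4$ per period until it exceeds $n/(4C_0)$. ∎

## C Proof of Theorem 2

**Preliminaries.** Assumptions 3 and 4 bound the oscillation of every $g_s$ by $C$. Hence $|\epsilon_{js}|\le C$. Since $g_s=f_s+\int\kappa_s(\xi\mid\cdot)g_{s+1}\,d\xi$, each $g_s$ also has Hölder norm at most $C$, up to an additive constant.

For a signed density $\nu$, put
$$
(\nu K_s)(\xi')=\sum_d\int\nu(x,d)\,\kappa_s(\xi'\mid x)\,dx .
$$
We have $\|\nu K_s\|_\infty\le C_0\|\nu\|_1$. With Assumption 4 this gives
$$
\|\nu K_s\cdots K_{t-1}\|_2\le C\lambda^{t-s}\|\nu\|_2\qquad\text{whenever }\textstyle\int\nu=0\text{ and }t\ge s. \tag{C.1}
$$
Let $\nu_1=\kappa_0$ and $\nu_{s+1}=\nu_sK_s$. Then $\nu_s\le C_0$, and its $x$-marginal is $\mu_s$.

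Define nonrandom operators and functions by
$$
(R_s\varphi)(x)=\int\gamma_s^\varphi(\xi)\kappa_{s-1}(\xi\mid x)\,d\xi,\qquad
\psi_H=\sigma_H^2,\qquad \psi_s=\sigma_s^2+R_{s+1}\psi_{s+1}.
$$
By (A.3) and $M\ge2$, we have $0\le\psi_s\le C$ and $|\psi_s-\sigma_s^2|\le C/M$. Put
$$
\mathcal E_s=\bigcap_{1\le u\le s}\big(\mathcal A_u(1)\cap\mathcal A_u(\psi_u)\cap\mathcal B_u\big),\qquad \mathcal E=\mathcal E_H .
$$
Then $\mathcal E_s\in\mathcal F_s$ and $P(\mathcal E^c)\le He^{-cL}$.

**In Appendices C–E we replace $A_s$ and $b_s$ by zero outside $\mathcal E_s$.** This changes nothing on $\mathcal E$. The modified $w_s$ is supported on $\mathcal C_s$. It equals $\tilde A^\top w_{s-1}$ on $\mathcal E_s$ and vanishes otherwise.

**Lemma C.1.** Let $w$ be $\mathcal F_{s-1}$-measurable and supported on $\mathcal C_{s-1}$, and let $w'=A_s^\top w$. Put
$$
\hat\nu=\frac1n\sum_iw_i\kappa_{s-1}(\cdot\mid X_{i,s-1}),\qquad
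\hat\nu'=\frac1n\sum_jw'_j\kappa_s(\cdot\mid X_{js}),\qquad
\zeta=(\hat\nu'-\hat\nu K_s)1_{\mathcal E_s}.
$$
Then $\int\zeta=0$ and $E[\|\zeta\|_2^4\mid\mathcal F_{s-1}]\le n^{-c}m_2(w)^2$.

*Proof.* On $\mathcal E_s$ the rows of $A_s$ sum to one, so $\int\zeta=0$. By Assumption 1, $\hat\nu=n^{-1}\sum_iw_i\nu_{is}$. Thus, on $\mathcal E_s$,
$$
\zeta=\frac1n\sum_iw_i\{\kappa_s(\cdot\mid X_{is})-\nu_{is}K_s\}
+\frac1n\sum_iw_i\Big\{\sum_jA_s(i,j)\kappa_s(\cdot\mid X_{js})-\kappa_s(\cdot\mid X_{is})\Big\}.
$$
At each $\xi$, the bracketed terms in the first sum are conditionally independent, centered and bounded. That sum has conditional fourth moment at most $Cm_2(w)^2/n^2$. By (A.1), the second sum is at most $CL\bar r^\beta m_1(w)$ in absolute value. Integrate over $\xi$ and apply Jensen's inequality. ∎

**The induction.** Let $\hat\nu_s=n^{-1}\sum_iw_{s-1}(i)\kappa_{s-1}(\cdot\mid X_{i,s-1})$, so that $\hat\nu_1=\nu_1$. Define
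$$
x_s=\{Em_2(w_s)^2\}^{1/2},\qquad y_s=Em_4(w_s),\qquad
z_s=\{E\|\hat\nu_s-\nu_s\|_2^4\,1_{\mathcal E_{s-1}}\}^{1/4}.
$$
On $\mathcal E_{s-1}$ we have $\hat\nu_s-\nu_s=\sum_{u=1}^{s-1}\zeta_uK_{u+1}\cdots K_{s-1}$, where $\zeta_u$ comes from Lemma C.1. Outside $\mathcal E_{s-1}$ we have $\hat\nu_s=0$. By (C.1) and Minkowski's inequality,
$$
z_s\le n^{-c}\max_{u<s}x_u^{1/2}.
$$
Lemma A.2(a), (c) and (d) with $\varphi=1$, together with (A.3), give
$$
x_s\le(\tfrac12+n^{-c})x_{s-1}+C_1(1+z_s^2)+C_1L^2\sqrt{y_{s-1}/n},
$$
$$
y_s\le\tfrac14y_{s-1}+C_1L^3x_{s-1}\sqrt{y_{s-1}},
$$
for a constant $C_1\ge1$.

Take $\bar x=8C_1$ and $\bar y=(2C_1L^3\bar x)^2$, and note that $x_0=y_0=1$. Suppose that $x_u\le\bar x$ and $y_u\le\bar y$ for all $u<s$. Then $y_s\le\frac34\bar y$ and $x_s\le\frac12\bar x+2C_1+o(1)\le\bar x$, where the $o(1)$ term does not depend on $s$. Therefore, for all $s\le H$,
$$
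x_s\le C,\qquad y_s\le CL^6,\qquad z_s\le n^{-c}. \tag{C.2}
$$
On $\mathcal E$ we have $m_2(w_s)=n/\mathrm{ESS}_s$, which proves the theorem. ∎

## D Proofs of Proposition 1 and Theorem 3

Since $H$ is at most polynomial in $n$, $P(\mathcal E)\to1$.

### D.1 The Bias

Let $N_i(\rho)$ count the units within $\rho$ of $X_{is}$. By (A.1) and Cauchy–Schwarz,
$$
b_s(i)^2\le Cr_{is}^{2\beta}\,\frac{N_i(r_{is})}M\,1\{r_{is}\le\bar r\}.
$$
For integers $u\ge1$ we have $\{EN_i(uh)^2\}^{1/2}\le CMu^k$. Split according to $(u-1)h<r_{is}\le uh$, and apply Cauchy–Schwarz and Lemma A.1:
$$
Eb_s(i)^2\le C\sum_{u\ge1}(uh)^{2\beta}u^ke^{-c(u-1)^k}\le Ch^{2\beta}.
$$
By (C.2),
$$
E|B_n|\le\sum_s\{Em_2(w_{s-1})\}^{1/2}\{Em_2(b_s)\}^{1/2}\le CHh^\beta .
$$
This proves Proposition 1. ∎

### D.2 Normality

Write $q_s(\varphi)=n^{-1}\sum_jw_s(j)^2\varphi(X_{js})$. Order the variables $w_s(j)\epsilon_{js}/n$ first by $s$ and then by $j$, revealing the units' transitions one at a time. They are martingale differences with sum $P_n+E_n$. Their conditional variances add up to
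$$
\mathcal V=\frac1n\sum_{s=0}^Hq_s(\sigma_s^2).
$$
The definition of $\psi_s$ gives
$$
n\mathcal V=\psi_0+\sum_{s=1}^H\{q_s(\psi_s)-q_{s-1}(R_s\psi_s)\}.
$$
Apply Lemma A.2(a) and (c) with $\varphi=\psi_s$. Then replace $\hat\nu_s$ by $\nu_s$, using (A.3) and (C.2). Uniformly in $s$,
$$
E\big|q_s(\psi_s)-q_{s-1}(R_s\psi_s)-Q_s^{\psi_s}(\nu_s,\nu_s)\big|\,1_{\mathcal E}\le n^{-c}.
$$
Hence $\mathcal V=V_n+o_p(H/n)$, where
$$
V_n=\frac1n\Big\{\psi_0+\sum_{s=1}^HQ_s^{\psi_s}(\nu_s,\nu_s)\Big\}\le\frac{CH}n .
$$
On $\mathcal E$ the weights average to one, so $q_s(1)\ge1$ and $\mathcal V\ge c_0H/n$. It follows that $V_n\ge cH/n$ for large $n$, and that $\mathcal V/V_n\to1$ in probability.

By (C.2), the fourth moments of the martingale differences add up to at most $CHL^6/n^3=o(V_n^2)$. A martingale difference array is asymptotically $N(0,1)$ if its conditional variances sum to $1+o_p(1)$ and its fourth moments sum to $o(1)$ (Hall and Heyde, 1980, Corollary 3.1). This proves (i).

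Condition (2) is equivalent to $Hh^\beta=o(\sqrt{H/n})$, so (ii) follows from Proposition 1.

### D.3 Efficiency

Since $|\psi_s-\sigma_s^2|\le C/M$, it suffices to show that
$$
Q_s^{\sigma_s^2}(\nu_s,\nu_s)-\int\mu_s^2\sigma_s^2/p_s\to0
$$
along any sequence $s=s_n$. By the Arzelà–Ascoli theorem, we may assume that $p_s,\mu_s,\sigma_s^2$ converge uniformly to $p,\mu,\sigma^2$.

Substitute $x'=x+hv$ in the definition of $Q$. Because $nh^k=M$, its kernel becomes the expectation of $MG_{12}$, given $\xi_{1s}=(x,d)$ and $\xi_{2s}=(x+hv,d')$. By (A.2) this is dominated by $Ce^{-c\|v\|^k}$.

Fix an interior $x$, and fix $v,d,d'$. Rescale space by $z\mapsto(z-x)/h$, and give each control mass $1/M$. Since $M\to\infty$, Chebyshev's inequality shows that this measure converges vaguely, in probability, to $p(x)$ times Lebesgue measure.

For $y\in\{0,v\}$, let $\mathbf m(z-y)$ list the monomials of degree at most $\ell$, and put $e=\mathbf m(0)$. Let $\Sigma_\rho$ be their Gram matrix under the rescaled measure on the ball of radius $\rho$ around $y$. At that radius, the least-norm balancing weights satisfy
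$$
Ma_j=e^\top\Sigma_\rho^{-1}\mathbf m(z_j-y),\qquad
M\|a\|^2=e^\top\Sigma_\rho^{-1}e\xrightarrow{p}\frac{c_*}{p(x)\rho^k},
$$
where $c_*=c_*(k,\ell)>0$.

The matrices $\Sigma_\rho$ increase with $\rho$. So the selected radius converges to $\{c_*/p(x)\}^{1/k}$, and the selected Gram matrix converges too. The limit of the weight function $Ma_j$ is $\mathcal K(z_j-y)$, where $\mathcal K$ is a polynomial restricted to a ball and $p(x)\int\mathcal K=1$. The truncation at $\bar r$ has no effect in the limit, because $\bar r/h\to\infty$. Thus
$$
MG_{12}\xrightarrow{p}\sigma^2(x)\,p(x)\int\mathcal K(z)\mathcal K(z-v)\,dz .
$$
The left side is bounded, so its expectation converges as well.

The limit does not depend on $d$ or $d'$, and its integral over $v$ is $\sigma^2(x)/p(x)$. Summing $\nu_s(x,d)\nu_s(x+hv,d')$ over $d,d'$ gives $\mu(x)^2$ in the limit. Dominated convergence proves (iii). ∎

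## E Proofs of Theorem 4 and Corollary 1

Define $\Psi_{jH}=\sigma_H^2(X_{jH})$ and
$$
\Psi_{js}=\sigma_s^2(X_{js})+\sum_lA_{s+1}(j,l)^2\Psi_{l,s+1}.
$$
For $s\ge1$,
$$
\sum_jc_{js}\Psi_{js}=\sum_jw_s(j)^2\Psi_{js}-\sum_iw_{s-1}(i)^2\{\Psi_{i,s-1}-\sigma_{s-1}^2(X_{i,s-1})\}.
$$
Summing over $s$ and adding the $s=0$ term gives the exact identity
$$
\mathcal V=\frac1{n^2}\sum_{s=0}^H\sum_{j\in\mathcal C_s}c_{js}\Psi_{js}. \tag{E.1}
$$
Since $\mathcal V/V_n\to1$ in probability and $V_n\ge cH/n$, it suffices to prove
$$
\max_{s\le H}\,E\Big|\frac1n\sum_{j\in\mathcal C_s}c_{js}(S_{js}-\Psi_{js})\Big|\,1_{\mathcal E}\to0. \tag{E.2}
$$

Fix $s$. Write $c_j=c_{js}$, and let $E_s$ denote expectation given $\mathcal F_s$. The $c_j$ are $\mathcal F_s$-measurable and vanish outside $\mathcal E_s$, so we work on $\mathcal E_s$. By (C.2) and the sparsity of the columns of $A_s$,
$$
Em_1(c)\le C,\qquad Em_2(c)\le L^C. \tag{E.3}
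$$
Let $e_j$ be the $j$th coordinate vector. For $j\in\mathcal C_s$, put $\delta_s^j=e_j-e_{j'}$ and $\delta_t^j=A_t^\top\delta_{t-1}^j$ for $t>s$. Define $\tilde\delta_t^j$ in the same way from $j''$.

**Step 1: Differences decay geometrically.** Let $d_t^2=E_s\|\delta_t^j\|^2$, so $d_s=\sqrt2$. Apply Lemmas A.2(a) and C.1 to the weights $\sqrt n\,\delta_t^j$, for which $m_2=\|\delta_t^j\|^2$. Their first smoothed density integrates to zero and has norm $O(n^{-1/2})$. By (C.1), as in Appendix C,
$$
d_t\le\tfrac34d_{t-1}+n^{-c}\sum_{u=s}^{t-1}\lambda^{t-u}d_u .
$$
Fix $\vartheta$ with $\max(3/4,\lambda)<\vartheta<1$. For large $n$, induction gives $d_t\le\sqrt2\,\vartheta^{t-s}$. The same bound holds for $\tilde\delta_t^j$.

**Step 2: Truncation at a fixed lag.** Put $b_{H+1}=0$. On $\mathcal E$, unrolling the recursion for $U$ gives
$$
U_{js}-U_{j's}=g_s(X_{js})-g_s(X_{j's})+\sum_{t=s}^H\delta_t^j\cdot(\epsilon_t+b_{t+1}).
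$$
The first difference is $O(n^{-c})$ on $\mathcal B_s$, and it is zero for $s=0$.

The terms in $b$ have total conditional $L^2$ norm at most $n^{-c}$, in each of the two cases of the theorem:

- If $\beta>k/2$, then (A.1) gives $\|b_{t+1}\|\le n^{-c}$, and Step 1 applies.
- If $\ell=0$, each entry of $b_{t+1}$ is at most $n^{-c}$ in absolute value, and $\sum_l|\delta_t^j(l)|\le\min(2,\sqrt n\|\delta_t^j\|)$. By Step 1, summing over $t$ costs only a factor $C\log n$.

Fix an integer $T$. In the rest of the proof, $t$ runs from $s$ to $\min(s+T,H)$. Put
$$
N_j=\sum_t\delta_t^j\cdot\epsilon_t,\qquad \tilde N_j=\sum_t\tilde\delta_t^j\cdot\epsilon_t .
$$
By Step 1, these have bounded conditional $L^2$ norms, and the omitted noise terms have conditional $L^2$ norm at most $C\vartheta^T$. Therefore
$$
E_s\big[|S_{js}-N_j\tilde N_j|\,1_{\mathcal E}\big]\le C\vartheta^T+n^{-c}. \tag{E.4}
$$

**Step 3: Concentration.** Put
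$$
\Pi_j=\sum_t\sum_l\delta_t^j(l)\tilde\delta_t^j(l)\,\sigma_t^2(X_{lt}).
$$
Let $\mathbf D_t$ and $\tilde{\mathbf D}_t$ be the matrices with rows $\delta_t^j$ and $\tilde\delta_t^j$. By the definition of the events $\mathcal B_t$, their absolute row and column sums are at most $L^{C_T}$, where $C_T$ also depends on $T$. The same bound holds for their operator norms and for all partial sums of $N_j$ and $\tilde N_j$.

The quantity $\sum_jc_j(N_j\tilde N_j-\Pi_j)$ is a sum over $t$ of two terms:

- the quadratic form $\epsilon_t^\top\mathbf D_t^\top\operatorname{diag}(c)\tilde{\mathbf D}_t\epsilon_t$, minus its mean given $\mathcal F_t$;
- a linear form in $\epsilon_t$, whose $\mathcal F_t$-measurable coefficients involve the earlier partial sums.

The Frobenius norm of the quadratic form and the Euclidean norm of the linear coefficients are at most $L^{C_T}\|c\|$. Given $\mathcal F_t$, the coordinates of $\epsilon_t$ are independent, centered and bounded. With (E.3) this gives
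$$
E\Big(\frac1n\sum_jc_j(N_j\tilde N_j-\Pi_j)\Big)^2\le\frac{L^{C_T}}n. \tag{E.5}
$$

**Step 4: Short paths rarely meet.** Let $I_s=\{j,j',j''\}$. Let $I_t$ be the union of the supports of the rows $A_t(i,\cdot)$ with $i\in I_{t-1}$. Then $|I_t|\le L^{C_T}$.

Say that a collision occurs at period $t$ if two members of $I_{t-1}$ have period-$t$ states within $2\bar r$ of each other. By Assumption 2, the probability given $\mathcal F_s$ of a collision by period $s+T$ is at most $L^{C_T}/n$.

Without a collision, each $l\in I_t$ is reached from $I_s$ by exactly one path. If that path starts at $j$, then $\delta_t^j(l)\tilde\delta_t^j(l)$ is the product of the squared matching weights along it. Otherwise it is zero.

Hence $\Pi_j$ equals the expansion of $\Psi_{js}$ through lag $T$. By (1), the rest of that expansion is at most $C2^{-T}$. Both quantities are always at most $L^{C_T}$ in absolute value, so
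$$
E_s|\Pi_j-\Psi_{js}|\le C2^{-T}+L^{C_T}/n. \tag{E.6}
$$

By (E.3)–(E.6), the upper limit of the left side of (E.2) is at most $C(\vartheta^T+2^{-T})$. Letting $T\to\infty$ proves Theorem 4. ∎

**Proof of Corollary 1.** Condition (2) implies that $\beta>k/2$ and that $H$ is at most polynomial in $n$. The first claim follows from Theorems 3 and 4.

For two regimes that always disagree, no unit is a control for both in any period $s\ge1$. Their noise variables therefore have product zero for $s\ge1$. The conditional variances of the difference martingale add up to the two quantities $\mathcal V$, minus $2/n$ times the covariance of the two baseline errors $\epsilon_{j0}$. That covariance is nonrandom, and on the intersection of the two good events the total is at least $c_0H/n$. So Appendix D.2 applies to the difference.

The $s=0$ term of the variance estimator expands into the two original terms and two cross terms. Steps 1–3 apply to the cross terms. For them, $\Pi_j$ equals the baseline covariance exactly, because all later periods contribute zero. Hence the variance estimator for the difference is ratio consistent. ∎

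## F Proof of Theorem 5

Let $\Delta=1/\lceil(Hn^2)^{1/(k+2\beta)}\rceil$. Then
$$
\Delta\asymp n^{-1/k}\Lambda^{-1/(k+2\beta)},\qquad n\Delta^k\le1,\qquad Hn^2\Delta^{k+2\beta}\le1 .
$$
Partition $[0,1]^k$ into cubes of side $\Delta$. Fix a smooth nonzero function $\chi_0$, supported inside the unit cube, with $|\chi_0|\le1$ and $\int\chi_0=0$. Let $\chi$ equal a rescaled copy of $\chi_0$ on each cube. Draw an independent uniform sign $\omega$ for every pair of a period and a cube.

Let the periods be independent and let each $X_s$ be uniform. Put
$$
P(D_s=1\mid X_s)=\tfrac12(1+\omega\chi/2).
$$
Controls have outcomes $\pm1$ with mean $f_s$. We compare two priors:
$$
f_s=0,\qquad\text{and}\qquad f_s=a\Delta^\beta\,\frac{\omega\chi}{1+\omega\chi/2}.
$$
For a small constant $a\le1/4$, all these laws belong to $\mathcal P$. Indeed, $\kappa_s$ does not depend on the starting state, $f_s$ has Hölder norm at most $Ca$, $p_s\ge1/4$, and $\sigma_s^2\ge3/4$.

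**Separation.** Under the first prior, $\theta=0$. Since $\omega\chi/(1+\omega\chi/2)\le\omega\chi-\chi^2/3$, every law under the second prior has
$$
\theta\le-\Gamma,\qquad \Gamma=\tfrac13aH\Delta^\beta\!\int\chi_0^2\;\asymp\;\Lambda^{k/(2k+4\beta)}\sqrt{H/n}.
$$

**Indistinguishability.** Condition on the cube of every observation. These labels have the same law under both priors. Given the labels, the data from different period–cube pairs are independent.

Within a cube, take as reference the law with uniform $X$, a fair $D$, and a fair sign $Y$ for controls. Given $\omega$, one observation has density $1+\omega u$ under the first prior and $1+\omega(u+v)$ under the second, where
$$
u=\tfrac12\chi(X)(2D-1),\qquad v=a\Delta^\beta\chi(X)DY .
$$
Consider a cube with $m$ observations, and average over $\omega$. For $m\le1$ the two mixture densities coincide. For $m\ge2$ the first is at least $2^{-m}$, and the two differ by at most $m2^ma\Delta^\beta$. Their Kullback–Leibler divergence is at most their chi-square divergence, and hence at most $m^28^ma^2\Delta^{2\beta}$.

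A cube holds exactly $m$ observations with probability at most $(n\Delta^k)^m/m!$. The total divergence is therefore at most
$$
H\Delta^{-k}a^2\Delta^{2\beta}\sum_{m\ge2}\frac{m^28^m(n\Delta^k)^m}{m!}\le Ca^2Hn^2\Delta^{k+2\beta}\le Ca^2 .
$$
Choose $a$ so that this is at most $1/8$. By Pinsker's inequality, the two mixtures are within $1/4$ in total variation.

The test that rejects the first prior when $\tilde\theta\le-\Gamma/2$ therefore has error probabilities summing to at least $3/4$. Either error implies $|\tilde\theta-\theta|\ge\Gamma/2$. Some law in $\mathcal P$ thus gives that event probability at least $1/3$. ∎
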